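# Faithful Controlled Generation from Smooth, Norm-Bounded Transformers of Fixed Depth in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based Markov chains for controlled text generation can be made faithful, so that they converge to the intended energy-based distribution. Their convergence, however, can take exponential time. We study the cost of faithful generation when the language model and the constraint are soft-attention transformers of depth $L$, with states in the unit ball, derivatives up to order three bounded by $\Gamma$, and logits bounded by $\log\Gamma$. For sentences of length $N$ over a vocabulary $\Sigma$, we give a faithful gradient-based sampler that mixes from any start in $|\Sigma|^{(\Gamma\log N)^{O(L)}}\log(1/\varepsilon)$ steps. This bound is independent of the width, needs no high-temperature assumption, and is quasi-polynomial for fixed $\Gamma$ and $L$. Under the randomized Exponential Time Hypothesis and for $L\ge 6$, both $\log N$ and $\Gamma$ must appear in the exponent to a power $\Omega(L)$. Under the same hypothesis, a 1-Lipschitz ReLU readout already rules out quasi-polynomial time.

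## 1 Introduction

Controlled generation is often posed as sampling from an energy-based model, in which a pretrained language model is reweighted by a classifier that scores the whole sentence. Both networks are differentiable, and a line of work uses their gradients to guide Markov chain Monte Carlo (MCMC; Qin et al., 2022; Kumar et al., 2022; Amini et al., 2023).

Du et al. (2023) showed that these chains have the wrong limit. They introduced two samplers, $p$-NCG and GwL, that are *faithful*: their limit is the target distribution. But a correct limit helps only if the chain reaches it. A strong constraint can split the target into well-separated modes, and energy-based sequence models are intractable in general (Lin et al., 2021). This leaves a basic question. When the energy comes from transformers, can any faithful sampler avoid exponential time?

In this work, we answer the question for smooth soft-attention transformers. We measure them by their depth $L$ and by a parameter $\Gamma$ that bounds their derivatives and their exponentiated logits (§2). We construct a faithful sampler with mixing time $|\Sigma|^{(\Gamma\log N)^{O(L)}}\log(1/\varepsilon)$, whatever the width (Theorem 2). The constraint may contribute energy of order $N$, and $\Gamma$ need not be small. To our knowledge, no subexponential-time sampler was known for this class.

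We then show that the bound has the right form. Assume the randomized Exponential Time Hypothesis and fix $L\ge6$. Every sampler needs time $\exp((\log N)^{\Omega(L)})$ on one family of instances and $\exp(\Gamma^{\Omega(L)})$ on another (Theorem 3). Under the same hypothesis, a readout that is only Lipschitz forces time $\exp(N^{\Omega(1)})$. Smoothness therefore changes the complexity of controlled generation.

The sampler rests on two ideas. First, we differentiate with respect to the *attention mask*. A few heavily weighted words can then stand in for a whole sentence. Second, we write *two sentences at once* in a random order, and each supplies half of the context for the other. The resulting proposal reaches every sentence with at least a quasi-polynomially small fraction of its target probability.

These are worst-case complexity results. The bound on the logits keeps each attention weight within a factor $\Gamma^2$ of uniform, and $\Gamma$ is large for trained models. We make no claim of practical speed.

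## 2 Transformer Energies

We sample sentences $x=x_1\cdots x_N\in\Sigma^N$, where $N\ge3$ and $|\Sigma|\ge2$. We fix a word $\circ\in\Sigma$ and set $x_0=\circ$. Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$. A map is *$\Gamma$-smooth* if it is $C^3$ near its domain and its derivatives of orders 1, 2 and 3 have operator norm at most $\Gamma$ on that domain.

A *$(\Gamma,L)$-transformer*, with $\Gamma\ge3$ and $L\ge1$, embeds the word $v$ at position $n$ as a state $e_n(v)\in\mathbb B$ and applies $L$ layers. Each layer has at most $\Gamma$ heads, and each head computes

$$\alpha_n=\frac{\sum_{m\le\bar n}e^{s_{nm}(h_n,h_m)}\,h_m}{\sum_{m\le\bar n}e^{s_{nm}(h_n,h_m)}}.\tag{1}$$

Here $\bar n=n$ for a causal head and $\bar n=N$ for a bidirectional one. The layer replaces the state $h_n$ by $\Phi_n(h_n,\alpha_n^1,\alpha_n^2,\dots)\in\mathbb B$. We require that $|s_{nm}|\le\log\Gamma$ and that all $s_{nm}$ and $\Phi_n$ be $\Gamma$-smooth. Value matrices, residual connections, smooth activations and regularized layer normalization are part of $\Phi_n$. All maps may depend on position.

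**Definition 1.** Let $h_1,\dots,h_N$ be the outputs of a causal $(\Gamma,L)$-transformer on $x_0\cdots x_{N-1}$, and let $p_{\rm LM}(w\mid x_{<n})\propto\exp\langle o_w,h_n\rangle$. Let $h_1',\dots,h_N'$ be the outputs of a second $(\Gamma,L)$-transformer, the classifier, on $x_1\cdots x_N$. A *$(\Gamma,L)$-transformer energy* is

$$U(x)=-\lambda\sum_{n=1}^N\log p_{\rm LM}(x_n\mid x_{<n})+N\,G\Big(\frac1N\sum_{n=1}^Nh_n'\Big),\tag{2}$$

where the readout $G:\mathbb B\to\mathbb R$ is $\Gamma$-smooth, $0\le\lambda\le\Gamma$, and $\max(1,\lambda)\|o_w\|\le\log\Gamma$ for all $w$. The target is $\pi(x)\propto e^{-U(x)}$.

Controlled generation is the case $\lambda=1$. Taking $\lambda>1$ and $G=0$ gives the sequence-level power distribution of Karan and Du (2025). Any fixed temperature or constraint weight is covered by increasing $\Gamma$. The factor $N$ makes the constraint strong: with a bounded constraint and $\lambda=1$, rejection sampling from the language model would suffice.

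## 3 Gradients through Relaxation

### 3.1 Limits of Embedding Gradients

The samplers $p$-NCG and GwL evaluate the energy and its gradient at word embeddings. A standard hidden-needle argument shows that such queries are not enough, even if mixtures of embeddings are allowed.

**Example 1 (A Hidden Sentence).** Let $\Sigma=\{\pm1\}$ and $U(x)=N\,G(\langle z,x\rangle/N)$, where $z\in\{\pm1\}^N$ is uniformly random. Let $G$ be a fixed smooth function with $G=0$ on $[-1,\frac12]$ and $G(1)=-1$. This is a transformer energy with constant $\Gamma$. The target gives probability at least $1-(2/e)^N$ to $\{x:\langle z,x\rangle>N/2\}$.

For each fixed $x\in[-1,1]^N$, Hoeffding's inequality gives $\Pr_z[\langle z,x\rangle\ge N/2]\le e^{-N/8}$. Consider an algorithm that learns about $z$ only through $q$ queries to $U$ and its derivatives in $[-1,1]^N$. Except with probability $(q+1)e^{-N/8}$, it sees only zeros and its output misses the set above. It therefore needs $e^{\Omega(N)}$ queries.

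### 3.2 Relaxing the Attention Mask

We keep the embeddings fixed and relax how much each word counts. Write $u_n(x)=(x_{n-1},x_n)$ for the $n$th bigram. A *mask* $\omega$ gives a weight $\omega_n(u)\ge0$ to every bigram $u\in\Sigma^2$ at every position $n$. We identify a sentence $x$ with the mask $\omega_n=\delta_{u_n(x)}$. With $|\omega_n|=\sum_u\omega_n(u)$, we work on the convex set

$$\mathcal D=\Big\{\omega\ge0:\ \frac n2\le\sum_{m\le n}|\omega_m|\le2n\ \text{ for all }n\Big\}.$$

To run a transformer on a mask, we keep one state $h_{n,u}$ for each position $n$ and bigram $u=(v,w)$. It starts at the embedding of $v$ in the language model and at the embedding of $w$ in the classifier. Both sums in (1) now range over pairs $(m,u')$ with $m\le\bar n$ and carry the weight $\omega_m(u')$. We set

$$U(\omega)=\lambda\sum_{n,v,w}\omega_n(v,w)\,\ell\big(h_{n,(v,w)},w\big)+N\,G\bigg(\frac{\sum_{n,u}\omega_n(u)h'_{n,u}}{\sum_{n,u}\omega_n(u)}\bigg),\tag{3}$$

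where $\ell(h,w)=\log\big(|\Sigma|^{-1}\sum_{w'}e^{\langle o_{w'},h\rangle}\big)-\langle o_w,h\rangle$. On sentences, (3) equals (2) up to an additive constant. Its gradient takes one backward pass. We write $\partial_{n,u}$ for $\partial/\partial\omega_n(u)$.

**Definition 2.** Let $\Lambda,B\ge1$. A function $U$ that is $C^3$ near $\mathcal D$ is *$(\Lambda,B)$-regular* if the following hold on $\mathcal D$.

- **(R1)** For $r=1,2,3$ and all coordinates,
$$|\partial_{n_1,u_1}\cdots\partial_{n_r,u_r}U|\le\Lambda\,c(n_1,\dots,n_r),\qquad c(n_1,\dots,n_r)=\frac{\min_in_i}{\prod_in_i}.$$
- **(R2)** For all $n$ and all words, $g_n(v,w)=\partial_{n,(v,w)}U$ satisfies
$$g_n(v,w)+g_n(v',w')-g_n(v,w')-g_n(v',w)\le B.$$

Condition (R1) says that long-range influence is spread over many positions, although its total may be large. Condition (R2) bounds the coupling between adjacent words.

**Proposition 1.** *The relaxation (3) of a $(\Gamma,L)$-transformer energy is $(\Lambda,B)$-regular with $\Lambda=(\Gamma\log N)^{O(L)}$ and $B=4\log\Gamma$.*

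*Proof Idea.* The weights $c$ are stable under the chain rule, and each attention layer costs one harmonic sum. See Appendix B for the full proof.

## 4 Background: MCMC with Auxiliary Variables

Let $T$ be a transition kernel with stationary distribution $\pi$. Let $t_{\rm mix}(\varepsilon)$ be the number of steps that it needs, from the worst start, to come within total variation distance $\varepsilon$ of $\pi$. By Doeblin's coupling argument,

$$T(x,x')\ge e^{-K}\pi(x')\ \text{ for all }x,x'\quad\Longrightarrow\quad t_{\rm mix}(\varepsilon)\le\lceil e^K\log(1/\varepsilon)\rceil.\tag{4}$$

**Metropolis–Hastings with a Second Sentence.** We use an auxiliary-variable form of the independence sampler. It needs a positive Markov kernel $R(y\mid x)$, a random seed $\tau$ from a finite set, and for each seed a positive distribution $Q_\tau$ on pairs of sentences. Define

$$\xi(x,y,\tau)=\frac{\pi(x)R(y\mid x)}{Q_\tau(x,y)}.$$

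One step from $x$ is as follows.

1. Draw $\tau$ and, independently, $y\sim R(\cdot\mid x)$.
2. Draw a fresh seed $\tau'$ and $(x',y')\sim Q_{\tau'}$.
3. Move to $x'$ with probability $\min\{1,\xi(x',y',\tau')/\xi(x,y,\tau)\}$. Otherwise stay at $x$.

The normalizing constant of $\pi$ cancels in step 3.

**Mixing Time.** The usual analysis of independence samplers bounds $\xi$ uniformly (Mengersen and Tweedie, 1996). For us it is enough to bound the mean of $\log\xi$ over the auxiliary variables. The proof is in Appendix C.

**Lemma 1.** *This chain is reversible with respect to $\pi$. Suppose that $\kappa\ge0$ and that $\mathbb E\log\xi(x,y,\tau)\le\kappa$ for every $x$, with $(y,\tau)$ drawn as in step 1. Then, with $\pi_{\min}=\min_x\pi(x)$,*

$$T(x,x')\ge\frac{e^{-\kappa-1}}{4\,(\kappa+1+\log(1/\pi_{\min}))^2}\;\pi(x').$$

## 5 Faithful Generation in Quasi-Polynomial Time

We define the sampler in §5.1 and state its properties in §5.2.

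### 5.1 The Twin Sampler

We begin with the intuition. A left-to-right Gibbs sweep from $y$ to $x$ and a right-to-left sweep from $x$ to $y$ use the same conditionals $\pi(\cdot\mid x_{<n},y_{>n})$. Their probabilities $P$ and $R$ satisfy $\pi(y)P=\pi(x)R$. If we could use the product $PR$ as the proposal, then $\xi$ would equal $\pi(y)/R(y\mid x)$, whose logarithm has mean at most zero. This holds however many modes $\pi$ has.

The product $PR$ describes a circular process, in which $x_n$ and $y_n$ are drawn from a law that depends on all other positions. We break the circle by visiting positions in a random order and estimating this law from those already visited. After $k$ visits the loss in log-probability is about $1/k$, and these losses have a logarithmic sum. Adjacent words are strongly coupled, so we carry out this plan on short blocks.

**Blocks.** Let $U$ be $(\Lambda,B)$-regular. Set $b=1+\lceil e^{B/2}\log(BN)\rceil$, and let $M$ be the least power of two with $M\ge\max(2,N/b)$. Then $M\le N$. Before each step we pad the sentence to length $N'=bM$ with uniform words that $U$ ignores, and after the step we drop them. We split the $N'$ positions into consecutive blocks $I_1,\dots,I_M$ of length $b$.

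**Pieces.** The last word $x_{jb}$ of block $j$ is its *anchor*, and its other words form its *interior*. These are the $2M$ *pieces* of a sentence. A *field* is an array $g=(g_n(u))$, such as a gradient of $U$. Let $\Theta_j$ be the product, in order, of the matrices $(e^{-g_n(v,w)})_{v,w}$ for $n\in I_j$. Each piece $\phi$ has a *window* $W_\phi$ and a law $k_\phi(x;g)$:

- Anchor $j$ has window $I_j\cup I_{j+1}$ and law proportional to $\Theta_j(\circ,x_{jb})\,\Theta_{j+1}(x_{jb},\circ)$. Here $I_{M+1}=\emptyset$ and $\Theta_{M+1}\equiv1$.
- Interior $j$ has window $I_j$. Given its two adjacent anchors, its law is $\exp\big(-\sum_{n\in I_j}g_n(u_n(x))\big)/\Theta_j(x_{(j-1)b},x_{jb})$.

Each law depends on $g$ only inside the window. It can be sampled and evaluated by dynamic programming.

**The Kernel $R$.** Call $\delta_{(\circ,\circ)}$ the *filler*. Given $x$ and $y$, let $\omega^\phi$ be the mask with the bigrams of $x$ to the left of $W_\phi$, the filler on $W_\phi$, and the bigrams of $y$ to the right. With $g^\phi=\nabla U(\omega^\phi)$, define

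$$R(y\mid x)=\prod_\phi k_\phi(y;g^\phi).$$

To sample it, draw the pieces of $y$ in the order anchor $M$, anchor $M-1$, interior $M$, anchor $M-2$, interior $M-1$, …, anchor 1, interior 2, interior 1. Each factor depends only on $x$ and on earlier pieces, so $R$ is a Markov kernel.

**The Proposal $Q_\tau$.** Place the blocks in order at the leaves of a complete binary tree. The seed $\tau$ chooses one child of each internal node, uniformly and independently. Following these choices down from a node leads to its *representative* block. Let $S_t$ be the set of representatives of the nodes at height $t$. Then $S_{t+1}\subset S_t$, and $S_0$ contains every block.

We write $x$ and $y$ in rounds $t=\log_2M,\dots,0$. Round $t$ draws every remaining piece whose window contains a block of $S_t$, anchors first. After this round, all bigrams of both sentences in the blocks of $S_t$ are known.

A piece $\phi$ drawn in round $t$ uses an estimate $\hat\omega^\phi$ of $\omega^\phi$. In the first round, $\hat\omega^\phi$ is the filler everywhere. In later rounds, the nodes at height $t+1$ split the positions into intervals of length $D=2^{t+1}b$, which we call *strata*.

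- A stratum is *blank* if it is the first stratum or meets $W_\phi$. There $\hat\omega^\phi$ is the filler.
- In every other stratum, $\hat\omega^\phi=2^{t+1}\omega^\phi$ on the representative block, and $\hat\omega^\phi=0$ elsewhere.

This mask uses only known words. It also lies in $\mathcal D$. Indeed, the first stratum has unit mass at each position, and every stratum has total mass $D$. For $n$ in stratum $i\ge2$, the cumulative mass therefore lies in $[(i-1)D,iD]\subset[n/2,2n]$.

We set $\hat g^\phi=\nabla U(\hat\omega^\phi)$ and draw piece $\phi$ of $x$ and of $y$ independently with this field. Thus

$$Q_\tau(x,y)=\prod_\phi k_\phi(x;\hat g^\phi)\,k_\phi(y;\hat g^\phi).$$

We call the chain of §4 with these $R$ and $Q_\tau$ the **twin sampler**. One step takes at most $8M$ gradient evaluations and two energy evaluations.

### 5.2 Properties of the Twin Sampler

**Mixing-time Analysis.** The analysis uses only regularity.

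**Theorem 1.** *For every $(\Lambda,B)$-regular energy, the twin sampler is reversible with respect to $\pi$ and satisfies $T(x,x')\ge e^{-K}\pi(x')$ for all $x,x'$, where*

$$K=O\big(e^B\Lambda^2(B+\log N)^6\log|\Sigma|\big).$$

*Proof Idea.* Blocks are long enough that the anchors are nearly independent under any field satisfying (R2). This gives an approximate form of the identity between the two sweeps. Estimating the gradient at position $n$ from strata of length $D$ loses about $D/n$ in log-probability. A piece is drawn in that round with probability $O(b/D)$, so $D$ cancels and only harmonic sums remain. See Appendix D for the full proof.

**Transformers.** Combining Proposition 1, Theorem 1 and (4) gives our main result.

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every $(\Gamma,L)$-transformer energy, of any width $d$, the twin sampler is faithful and*

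$$t_{\rm mix}(\varepsilon)\le\Big\lceil|\Sigma|^{(\Gamma\log N)^{CL}}\log(1/\varepsilon)\Big\rceil.$$

*Each step takes $\mathrm{poly}(N,|\Sigma|,d,\Gamma,L)$ real arithmetic operations, exponentials, logarithms, and evaluations of the maps $s,\Phi,G$ and their first derivatives.*

For fixed depth and a vocabulary of polynomial size, the mixing time remains $\exp(N^{o(1)})$ whenever $\Gamma=N^{o(1)}$. This allows attention logits of size $o(\log N)$.

**Bidirectional Models.** Without causal attention, the same proof gives more (Appendix D.4).

**Corollary 1.** *Suppose that $\lambda=0$ and that every head of the classifier is bidirectional. Then the twin sampler with $b=2$ has $t_{\rm mix}(\varepsilon)\le\lceil N^{\Gamma^{CL}\log|\Sigma|}\log(1/\varepsilon)\rceil$. This is polynomial in $N$ for fixed $\Gamma$, $L$ and $\Sigma$.*

## 6 Lower Bounds

We now show that the form of Theorem 2 is necessary, even for algorithms that can read the weights. The *randomized Exponential Time Hypothesis* (rETH) asserts that, for some $\delta>0$, no bounded-error randomized algorithm decides 3-SAT on $n$ variables in time $O(2^{\delta n})$.

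**Theorem 3.** *Assume rETH and fix $L\ge6$. In each case below, no randomized algorithm samples within total variation distance $1/4$ of $\pi$ in the stated time multiplied by $\mathrm{poly}(N,d)$. This holds even when $|\Sigma|=2$ and $\lambda=0$.*

- *(a) Time $\exp\big(o((\log N)^{(L-1)/4})\big)$, for $(6,L)$-transformer energies.*
- *(b) Time $\exp\big(o(\Gamma^{(L-1)/12})\big)$, for $(\Gamma,L)$-transformer energies with $N\le\Gamma^{L}$.*
- *(c) Time $\exp\big(o(N^{1/4})\big)$, when all layers are the identity and the readout $G$ is allowed to be a 1-Lipschitz ReLU network of polynomial size.*

*Proof Idea.* Each causal layer multiplies the influence of the first few words by about $\log N$. After $L$ layers, a prefix of $(\log N)^{\Omega(L)}$ words is effectively at zero temperature and can encode a hard instance. See Appendix E for the full proof.

Part (a) and Corollary 1 concern the same setting except for the attention mask. Under rETH, the causal mask alone moves the problem out of polynomial time.

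## 7 Conclusions and Future Work

For smooth transformers with fixed depth and fixed bounds on their derivatives and logits, faithful controlled generation takes quasi-polynomial time at every width. Under rETH, the power of $\log N$ in the exponent must grow linearly with the depth, as it does for the twin sampler.

Three questions remain. We have not determined the constant multiplying $L$. Our upper bound does not cover heads that concentrate on a few positions, such as previous-token heads. Finally, the twin sampler is faithful for every block length $b\ge2$ and every differentiable transformer, so it can be tested on trained models. We have not run such experiments.

## A Related Works

**Gradient-based Sampling.** The samplers of Du et al. (2023) are related to those of Grathwohl et al. (2021) and Zhang et al. (2022). Pynadath et al. (2024) and Gissler et al. (2026) prove convergence rates for chains of this kind. Such chains query the energy inside the convex hull of the states, so Example 1 applies to them. Moitra et al. (2026) study the complexity of steering diffusion models with quadratic rewards.

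**Mean-field Models.** The closest sampling result is that of Koehler et al. (2022), who treat approximately low-rank Ising models, including multimodal ones. Their method decomposes the spectrum of the interaction matrix and is specific to quadratic energies. Jain et al. (2019) treat higher-order dense models and approximate the free energy to an additive error that grows with $N$. Neither result covers nested attention or the strong coupling of adjacent words in a language model.

**Ingredients.** Several parts of our construction have precedents.

- Mathieu and Schudy (2008) assign variables in a random order, using those already assigned, to optimize dense instances. Li (2026) uses a random-order proposal with importance resampling for $\mathbb Z_2$ synchronization.
- The logarithmic total loss of plug-in prediction is familiar from prequential statistics (Dawid, 1984).
- The identity between a Gibbs sweep and its reverse is classical. Murray and Salakhutdinov (2008) use it to estimate probabilities.
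- Hahn (2020) showed that soft attention limits the influence of a single word. Barbero et al. (2024) showed that causal attention favors early words. Proposition 1 and Theorem 3(a) build on these observations.

## B Proof of Proposition 1

Let $H=1+\log N$. For a list $I$ of mask coordinates, $\partial_I$ is the corresponding mixed derivative, and $c$ is applied to the positions in $I$. We use two properties of $c$:

$$c(n,I)\,c(n,J)\le c(n,I,J),\qquad\sum_m|\omega_m|\,c(m,I)\le2H\,c(I)\quad(I\ne\emptyset,\ \omega\in\mathcal D).\tag{5}$$

For the first, the smaller of $\min(n,I)$ and $\min(n,J)$ is $\min(n,I,J)$, and the larger is at most $n$. For the second, $c(m,I)\le c(I)/m$, and summation by parts gives $\sum_m|\omega_m|/m\le2H$.

Say that a family of vector-valued functions $F_{n,u}(\omega)$ has *size* $\sigma\ge1$ if

$$\|\partial_IF_{n,u}\|\le\sigma^{|I|}c(n,I)\quad\text{on }\mathcal D\text{ for }1\le|I|\le3.$$

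The embeddings are constant, so they have size 1. Concatenating $j$ families of size $\sigma$ gives size $j\sigma$.

**Composition.** Apply to a family of size $\sigma$ maps that are $A$-smooth on its range, with $A\ge1$. The chain rule gives one term for each partition of $I$, so at most five terms. By (5), each is at most $A\sigma^{|I|}c(n,I)$. The result has size $5A\sigma$.

**Averaging.** Let the maps $\psi_{nm}$ be $A$-smooth and bounded by $A$, and set

$$\bar F_{n,u}=\frac1{\bar n}\sum_{m\le\bar n}\sum_{u'}\omega_m(u')\,\psi_{nm}(F_{n,u},F_{m,u'}).$$

By the chain rule, $\|\partial_I\psi_{nm}\|$ is at most $A\sigma^{|I|}\sum\prod_j\big(c(n,I_j)+c(m,I_j)\big)$, where the sum is over partitions $\{I_j\}$ of $I$. Expanding gives at most 22 products. For $m\le\bar n$ we have $1/\bar n\le c(n,m)$. Starting from the factor $c(n,m)$ and applying (5) at $n$ or at $m$ to each further factor, we obtain

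$$\frac1{\bar n}\|\partial_I\psi_{nm}\|\le22A\sigma^{|I|}c(n,m,I).$$

This also holds for empty $I$.

In $\partial_I\bar F_{n,u}$, either all derivatives fall on $\psi$, or exactly one falls on the weight $\omega_m(u')$. By (5), terms of the first kind sum to at most $44AH\sigma^{|I|}c(n,I)$. There are at most three terms of the second kind, each at most $22A\sigma^{|I|}c(n,I)$. Hence $\bar F$ has size $110AH\sigma$.

**Layers.** Take $\psi_{nm}(h,h')=e^{s_{nm}(h,h')}(1,h')$, for which $A=\Gamma^{O(1)}$. Its average $(z_0,z)$ satisfies $z_0\ge1/(2\Gamma)$ and $\|z\|\le z_0$ on $\mathcal D$. The head outputs $z/z_0\in\mathbb B$, and this quotient is $\Gamma^{O(1)}$-smooth on that range. After concatenating the heads and composing with $\Phi_n$, a layer has multiplied the size by $\Gamma^{O(1)}H$. The final states therefore have size $(\Gamma\log N)^{O(L)}$.

**Condition (R1).** The function $\lambda\ell(\cdot,w)$ is bounded by $\Gamma^{O(1)}$. It is also $\Gamma^{O(1)}$-smooth, since the derivatives of a log-sum-exp are cumulants of the vectors $o_w$. So the family $F_{m,(v,w)}=\lambda\ell(h_{m,(v,w)},w)$ has size and magnitude at most some $\sigma=(\Gamma\log N)^{O(L)}$. The product rule and (5) give

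$$\Big|\partial_I\sum_{m,u}\omega_m(u)F_{m,u}\Big|\le(2H+3)\,\sigma^3c(I).$$

The pooled vector in (3) is the output at position $N$ of a bidirectional head with $s=0$. After composing with $G$, its $I$-derivative is at most $(\Gamma\log N)^{O(L)}c(N,I)$. Since $Nc(N,I)=c(I)$, condition (R1) follows.

**Condition (R2).** The state $h_{n,(v,w)}=h_{n,v}$ of the language model does not depend on $w$. It depends on the mask only through the sums $\sum_{w'}\omega_m(v',w')$. Likewise, the classifier term depends on the mask only through the sums $\sum_{v'}\omega_m(v',w')$. Hence

$$\partial_{n,(v,w)}U=-\lambda\langle o_w,h_{n,v}\rangle+f_n(v)+f_n'(w)$$

for some functions $f_n$ and $f_n'$. The expression in (R2) is then $-\lambda\langle o_w-o_{w'},h_{n,v}-h_{n,v'}\rangle\le4\log\Gamma$. ∎

## C Proof of Lemma 1

Let $\xi_x$ be the random variable $\xi(x,y,\tau)$, with $(y,\tau)$ drawn as in step 1. Substitute $Q_{\tau'}(x',y')=\pi(x')R(y'\mid x')/\xi(x',y',\tau')$ into the transition probability. The probability of proposing and accepting $x'$ from $x$ becomes

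$$\pi(x')\,\mathbb E\min\{1/\xi_x,\,1/\xi_{x'}\},\tag{6}$$

where the two variables are independent. After multiplication by $\pi(x)$, this is symmetric in $x$ and $x'$. Reversibility follows.

Put $X=\log\xi_x$ and $p=\Pr[X\le\kappa+1]$. Since $\mathbb EX\le\kappa$, we have $p>0$. Moreover,

$$\mathbb Ee^{-X}=\frac{\mathbb E_\tau\sum_yQ_\tau(x,y)}{\pi(x)}\le\frac1{\pi_{\min}}.$$

Jensen's inequality now gives $\mathbb E[X\mid X\le\kappa+1]\ge\log(p\,\pi_{\min})$. Therefore $\kappa\ge(1-p)(\kappa+1)+p\log(p\,\pi_{\min})$, which rearranges to

$$p\,\big(\kappa+1+\log(1/\pi_{\min})\big)\ge1+p\log p\ge\tfrac12.$$

The same bound holds for $x'$. Restricting (6) to the event that both variables are at most $e^{\kappa+1}$ proves the lemma. ∎

## D Proof of Theorem 1

We analyze the padded chain on $\Sigma^{N'}$. Its energy is still $(\Lambda,B)$-regular, and its target is the product of $\pi$ with a uniform distribution. Reversibility and the lower bound on $T$ pass to the original chain by summing over the padding. We keep the name $\pi$ for the padded target and now write $H=1+\log N'$. Since $N'\le2\max(N,b)$, we have $H=O(B+\log N)$. Define

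$$P(x,y)=\prod_\phi k_\phi(x;g^\phi).$$

For a field $Z$, let $\|Z\|_\phi=\sum_{n\in W_\phi}\max_u|Z_n(u)|$. As a function of $g$, $\log k_\phi(x;g)$ is a difference of two log-sum-exps of terms $-\sum_{n\in W_\phi}g_n(u_n)$. The first derivative of a log-sum-exp is a mean and the second is a variance. Hence, at every $g$,

$$\big|\mathrm d\log k_\phi[Z]\big|\le2\|Z\|_\phi,\qquad\big|\mathrm d^2\log k_\phi[Z,Z]\big|\le\|Z\|_\phi^2.\tag{7}$$

Each position lies in at most three windows, so

$$\sum_\phi\sum_{n\in W_\phi}\frac1n\le3H.\tag{8}$$

### D.1 The Two Sweeps Nearly Balance

**Lemma 2.** *For all $x$ and $y$, $\pi(x)R(y\mid x)\le e^\eta\,\pi(y)P(x,y)$, where $\eta=2+48b\Lambda H$.*

*Proof.* For a positive matrix $A$, let $\Delta(A)=\max\log\frac{A_{vw}A_{v'w'}}{A_{vw'}A_{v'w}}$. Birkhoff's (1957) contraction theorem gives $\Delta(AA')\le\tanh(\Delta(A)/4)\,\Delta(A')$ for positive matrices $A$ and $A'$.

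Let $g$ be any field that satisfies the inequality in (R2). Since $\tanh(B/4)\le\exp(-e^{-B/2})$, our choice of $b$ gives

$$\Delta(\Theta_j)\le B\tanh(B/4)^{b-1}\le1/N\le1/M.$$

So $\Theta_j(v,\circ)\Theta_j(\circ,w)/\Theta_j(v,w)$ is within a factor $e^{1/M}$ of $\Theta_j(\circ,\circ)$. Multiplying the laws of all pieces, we find a constant $a(g)$ such that, for every sentence $x$,

$$\Big|\sum_\phi\log k_\phi(x;g)+\sum_ng_n(u_n(x))-a(g)\Big|\le1.\tag{9}$$

Let $\omega^{(n)}$ have the bigrams of $x$ at positions up to $n$ and those of $y$ afterwards. Let $\bar g_n(u)$ be the average of $\partial_{n,u}U$ over the segment from $\omega^{(n-1)}$ to $\omega^{(n)}$. The field $\bar g$ satisfies the inequality in (R2), and

$$U(x)-U(y)=\sum_n\big[\bar g_n(u_n(x))-\bar g_n(u_n(y))\big].$$

With (9), this gives

$$\pi(x)\prod_\phi k_\phi(y;\bar g)\le e^2\,\pi(y)\prod_\phi k_\phi(x;\bar g).$$

For $n\in W_\phi$, every point of the $n$th segment agrees with $\omega^\phi$ outside $W_\phi$. It is thus within $\ell_1$-distance $4b$ of $\omega^\phi$. By (R1), $|\bar g_n(u)-g^\phi_n(u)|\le4b\Lambda/n$. By (7) and (8), replacing $\bar g$ by $g^\phi$ in each factor changes the logarithm of each product by at most $24b\Lambda H$. ∎

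### D.2 Subsampling Loses Little

**Lemma 3.** *For all $x$ and $y$,*

$$\mathbb E_\tau\log\frac{P(x,y)R(y\mid x)}{Q_\tau(x,y)}\le\rho,\qquad\text{where }\rho=O\big(b^2\Lambda^2H^4\log|\Sigma|\big).$$

*Proof.* Fix $x$, $y$, a piece $\phi$ and a round $t$, and let $D=2^{t+1}b$. Let $E_t$ be the event that $\phi$ is drawn in round $t$. A given block lies in $S_t$ with probability $2^{-t}$, and a window contains at most two blocks. Hence

$$\Pr[E_t]\le4b/D.\tag{10}$$

Let $Z=\hat g^\phi-g^\phi$. We claim that, conditionally on $E_t$ and for every $n\in W_\phi$,

$$\max_u|\mathbb EZ_n(u)|\le8\Lambda H\frac Dn,\qquad\mathbb E\max_uZ_n(u)^2=O\Big(\Lambda^2H^2\log|\Sigma|\cdot\frac Dn\Big).\tag{11}$$

If $D\ge n$, both bounds follow from $|Z_n(u)|\le2\Lambda$. This covers the first round, so assume $D<n$.

The event $E_t$ says that $W_\phi$ contains a block of $S_t$ and none of $S_{t+1}$. It depends only on the choices of $\tau$ within the strata that meet $W_\phi$, and these strata are blank. Given $E_t$, the representatives of the non-blank strata are therefore independent and uniform.

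*Bias.* The mean $\bar\omega=\mathbb E\hat\omega^\phi$ agrees with $\omega^\phi$ outside at most three blank strata. By (R1),

$$|\partial_{n,u}U(\bar\omega)-g^\phi_n(u)|\le6\Lambda D/n.$$

Now pass from $\bar\omega$ to $\hat\omega^\phi$ one non-blank stratum at a time. Every intermediate mask lies in $\mathcal D$, by the argument given for $\hat\omega^\phi$ in §5.1. The change in stratum $i+1$, where $i\ge1$, has mean zero and is independent of the earlier changes. It has $\ell_1$-norm at most $2D$ and is supported on positions beyond $iD$.

In the Taylor expansion of $\partial_{n,u}U$ along this change, the linear term thus has mean zero. For $m,m'>iD$ we have $c(n,m,m')\le1/(n\,iD)$. The remainder is therefore at most

$$\frac12(2D)^2\frac{\Lambda}{n\,iD}=\frac{2\Lambda D}{n\,i}.$$

Summing over $i$ gives at most $2\Lambda HD/n$. This proves the first bound in (11).

*Fluctuation.* By (R1), changing the representative of stratum $i+1$ changes $Z_n(u)$ by at most $2\Lambda D/\max(n,iD)$. The squares of these bounds sum to at most $V=12\Lambda^2D/n$. McDiarmid's (1989) inequality gives

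$$\Pr\big[|Z_n(u)-\mathbb EZ_n(u)|\ge z\big]\le2e^{-2z^2/V}.$$

A union bound over the $|\Sigma|^2$ bigrams yields $\mathbb E\max_u(Z_n(u)-\mathbb EZ_n(u))^2=O(V\log|\Sigma|)$. Since $D<n$, the squared bias is at most $64\Lambda^2H^2D/n$. This proves (11).

*Summation.* The field $g^\phi$ does not depend on $\tau$. Expanding $\log k_\phi$ around it and using (7),

$$\mathbb E\Big[\log\frac{k_\phi(x;g^\phi)}{k_\phi(x;\hat g^\phi)}\,\Big|\,E_t\Big]\le2\|\mathbb EZ\|_\phi+\tfrac12\mathbb E\|Z\|_\phi^2=O\Big(b\Lambda^2H^2\log|\Sigma|\sum_{n\in W_\phi}\frac Dn\Big).$$

The last step uses (11) and the Cauchy–Schwarz inequality with $|W_\phi|\le2b$. The same bound holds for the factor $k_\phi(y;\cdot)$. Multiply by (10), sum over the $O(H)$ rounds, and sum over pieces using (8). ∎

### D.3 Conclusion

Fix $x$, and draw $y\sim R(\cdot\mid x)$ and $\tau$ independently. By Lemmas 2 and 3,

$$\mathbb E\log\xi=\mathbb E\log\frac{\pi(x)}{P(x,y)}+\mathbb E\log\frac{P(x,y)R(y\mid x)}{Q_\tau(x,y)}\le\eta+\mathbb E\log\frac{\pi(y)}{R(y\mid x)}+\rho\le\eta+\rho.$$

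The last inequality holds because the middle term is minus a Kullback–Leibler divergence. By (R1) with $r=1$, $\log(1/\pi_{\min})\le N'(2\Lambda+\log|\Sigma|)$. Lemma 1 with $\kappa=\eta+\rho$ now gives $K=O(b^2\Lambda^2H^4\log|\Sigma|)$. Substituting the values of $b$ and $H$ proves the theorem. ∎

### D.4 Proof of Corollary 1

Replace $c(n_1,\dots,n_r)$ by $N^{1-r}$. Then (5) holds with 1 in place of $H$, and $1/\bar n=c(n,m)$ for every head. Appendix B gives (R1) with these weights and $\Lambda=\Gamma^{O(L)}$.

Since $\lambda=0$, every gradient $g_n(v,w)$ depends only on $w$. So $\Delta(\Theta_j)=0$, and (9) holds with $b=2$, for which $N'\le2N$.

In Lemma 2, the bound $4b\Lambda/n$ becomes $8\Lambda/N$, so $\eta=O(\Lambda)$. In Lemma 3, the blank strata contribute $6\Lambda D/N$ to the bias. Each of the at most $2N/D$ other strata has Taylor remainder at most $2\Lambda D^2/N^2$ and bounded difference at most $2\Lambda D/N$. The bias is thus $O(\Lambda D/N)$ and $V=O(\Lambda^2D/N)$. In the first round, $D\ge N$ and the bound $|Z_n(u)|\le2\Lambda$ suffices.

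Summing over the $O(\log N)$ rounds gives $\rho=O(\Lambda^2\log|\Sigma|\log N)$. Lemma 1 and (4) finish the proof. ∎

## E Proof of Theorem 3

By the sparsification lemma (Impagliazzo et al., 2001), rETH excludes time $2^{o(n+m)}$ for 3-SAT with $n$ variables and $m$ clauses. We apply the standard reduction to exact satisfiability (Schaefer, 1978). Give each literal $l$ a 0/1 variable, with $l+\bar l=1$. Replace each clause $l_1\vee l_2\vee l_3$ by

$$\bar l_1+a_1+a_2=1,\qquad a_2+l_2+a_3=1,\qquad a_3+a_4+\bar l_3=1,$$

with fresh variables $a_i$. Pad with repeated rows and zero columns. It follows that no randomized algorithm decides in time $2^{o(n)}$ whether $Ax=\mathbf 1$ has a solution $x\in\{0,1\}^n$, given $A\in\{0,1\}^{n\times n}$.

**The First Layer.** Let $\Sigma=\{0,1\}$, $d=n+1$ and $G(z)=z_1$. Every layer has one causal head with $s=0$. Writing $A_i$ for the $i$th column, set

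$$e_i(v)=\frac12\Big(\frac{vA_i-\mathbf 1/n}{\sqrt n},\ \mathbb 1[i=n]\Big)\in\mathbb B\quad(i\le n),\qquad e_i(v)=0\quad(i>n).$$

In the first layer, $\Phi(h,\alpha)$ has first coordinate $h_{n+1}\|\alpha_{1:n}\|^2$ and all other coordinates zero, where the subscripts denote coordinates. This map is 6-smooth. From now on we record only the first coordinate of each state. It is zero at every position except $n$, where it equals

$$\theta=\frac{\|Ax_{1:n}-\mathbf 1\|^2}{8n^3}.$$

So $\theta=0$ if the prefix $x_{1:n}$ is a solution, and $\theta\ge1/(8n^3)$ otherwise.

In parts (a) and (b), we choose the remaining layers so that $U=0$ in the first case and $U\ge2n$ in the second. If a solution exists, the prefixes that are not solutions then have total probability at most $2^ne^{-2n}\le1/4$ for $n\ge2$. A sampler with error $1/4$ finds a solution with probability at least $1/2$.

**Part (a).** In layers $2,\dots,L$, take $\Phi(h,\alpha)=\alpha$. Unrolling the averages gives

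$$U=\theta\sum_{n\le k_1\le\dots\le k_{L-1}\le N}\frac1{k_1\cdots k_{L-1}}\ \ge\ \theta\,\frac{\log^{L-1}(N/n)}{(L-1)!}.$$

Choose $N$, with $\log N=\Theta_L(n^{4/(L-1)})$, so that the last fraction is at least $16n^4$. Then $U\ge2n$ whenever $\theta\ne0$. Since $L\ge6$, we have $N=2^{o(n)}$. A sampler with the running time in (a) would solve the system in time $2^{o(n)}$.

**Part (b).** Let $N=2^Ln$. In layers $2,\dots,L$, let the new state be $\tanh(\gamma\alpha_1)$, where $\gamma\ge4$. We may take $\Gamma=2\gamma^3$. All states are nonnegative, and they vanish if $\theta=0$. We claim that after $j\ge1$ of these layers, every position $k\ge2^{j-1}n$ has state at least

$$\tfrac12\min\{1,(\gamma/4)^j\theta/N\}.$$

We use $\tanh z\ge\frac12\min(1,z)$ for $z\ge0$. For $j=1$, the average at position $k\ge n$ is $\theta/k\ge\theta/N$. For the inductive step, at least half of the positions up to $k\ge2^jn$ satisfy the previous bound, and the claim follows.

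Let $\gamma$ be the least integer with $(\gamma/4)^{L-1}\ge8n^3N$. If $\theta\ne0$, at least $4n$ final states are at least $1/2$, so $U\ge2n$. Also $N\le\Gamma^L$ and $\Gamma=O_L(n^{12/(L-1)})$. A sampler with the running time in (b) would again take time $2^{o(n)}$.

**Part (c).** Start from a 3-CNF formula on $n$ variables. Let $\Sigma=\{\pm1\}$, $d=n$, $q=64n^3$ and $N=nq$. Split the positions into $n$ groups of size $q$, and embed a word $v$ in group $i$ as $v$ times the $i$th basis vector. The pooled vector is $z=(m_1,\dots,m_n)/n$, where $m_i$ is the mean of group $i$.

For a literal $l$ on variable $i$, let $z_l=z_i$ if $l$ is positive and $z_l=-z_i$ otherwise. Set

$$G(z)=-\max\Big\{0,\ \min_{\text{clauses }\mathcal C}\ \max_{l\in\mathcal C}z_l\Big\}.$$

This function is 1-Lipschitz and is computed by a ReLU network of polynomial size. We always have $U\le0$. If $U<0$, then the signs of $z$ satisfy the formula, with zero coordinates assigned arbitrarily.

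Suppose that $a\in\{\pm1\}^n$ is a satisfying assignment. Let $\mu$ draw the words independently, with mean $a_i/(2n)$ in group $i$. Then

$$\mathbb E_\mu\min_ia_im_i\ge\frac1{2n}-\sqrt{\frac nq}=\frac3{8n},\qquad\mathrm{KL}(\mu\,\|\,\mathrm{uniform})\le\frac N{4n^2}.$$

Since $-U\ge(N/n)\min_ia_im_i$, Jensen's inequality gives

$$\log\Big(2^{-N}\sum_xe^{-U(x)}\Big)\ge\mathbb E_\mu[-U]-\mathrm{KL}(\mu\,\|\,\mathrm{uniform})\ge\frac N{8n^2}=8n^2.$$

Hence $\pi(U=0)\le e^{-8n^2}$, and a sampler with error $1/4$ finds a satisfying assignment with probability above $1/2$. Since $N=64n^4$, a sampler with the running time in (c) would contradict rETH. ∎
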